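# Sharp near optimality of priority sampling, and the independence it requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Szegedy proved that, with fully independent random numbers, priority sampling of $k\ge2$ out of $n$ items has variance at most $T(k-1)$. Here $T(s)$ is the variance of threshold sampling with expected size $s$. We improve both the conclusion and the hypothesis. Under full independence the variance lies between $\frac{k}{k-1}T(k)$ and $\frac{n-k}{n-k+1}T(k-1)$, and both factors are best possible for all $2\le k<n$. Szegedy's bound remains true, even for the mean squared error, under $O(k+\log n)$-wise independence. For $n\ge4k$ this order is necessary.

Under $t$-wise independence with $4\le t\le c_0k$, where $c_0$ is a small constant, the worst-case loss grows from one sample to $k^{3/4}t^{-1/4}$ samples, up to a factor $O(\log k)$. For every fixed $t\ge4$ it is $\Theta(k^{3/4})$.

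## 1 Notations

We are given positive weights $w_1,\dots,w_n$ and an integer $2\le k<n$. Put $W=\sum w_i$, $Q=\sum w_i^2$ and

$$p_i(x)=\min\{1,w_i/x\},\qquad \mu(x)=\sum_i p_i(x).$$

On $[\min_i w_i,\infty)$ the function $\mu$ decreases strictly from $n$ to $0$. Let $\tau_s$, $0<s\le n$, be its inverse, and set $\tau_s=\tau_n$ for $s>n$. Define

$$T(s)=\sum_i w_i(\tau_s-w_i)_+ .$$

The derivative of $\sum w_i(x-w_i)_+$ is $-x^2\mu'(x)$, so $T(s)=\int_s^n\tau_u^2\,du$. Hence for $0\le\Delta<s\le n$,

$$T(s-\Delta)\ge T(s)+\Delta\tau_s^2. \tag{1}$$

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural.

Let $X$ be a sum of $t$-wise independent centered variables with values in $[-1,1]$, and let $\operatorname{Var}X\le v$. Its first $t$ moments are those of an independent sum. For $t\ge4$, direct expansion and the moment form of Bernstein's inequality [BLM, Chapter 2] therefore give

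$$EX^4\le3v^2+v,\qquad \|X\|_s\le C(\sqrt{sv}+s)\quad(s\le t\text{ even}). \tag{2}$$

## 2 The priority sampling

In the procedure of N. Duffield, C. Lund and M. Thorup [DLT], item $i$ receives the priority $q_i=w_i/\alpha_i$, where $\alpha_i$ is uniform on $(0,1]$. The sample $S$ consists of the $k$ items of highest priority, and $q$ is the highest priority outside $S$. The estimate $\hat w_i$ equals $\max\{w_i,q\}$ on $S$ and $0$ elsewhere. For independent $\alpha_i$ it is shown in [DLT] that

$$E\hat w_i=w_i,\qquad E\hat w_i\hat w_j=w_iw_j\quad(i\ne j,\ k\ge2). \tag{3}$$

We write $V=\operatorname{Var}(\sum\hat w_i)=\sum\operatorname{Var}\hat w_i$ for the variance in this case.

When samples of several data sets must be coordinated, the $\alpha_i$ come from a hash function and have limited independence. A *$t$-wise independent law* is a law of $(\alpha_1,\dots,\alpha_n)$ under which any $t$ or fewer coordinates are independent and uniform. We always take $t\ge2$, so ties have probability zero. The symbols $E_t,P_t,\operatorname{Var}_t$ refer to such a law, and $E,P$ refer to the independent law.

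Under limited independence the estimates can be biased [T]. Our upper bounds therefore concern the mean square of the error

$$D_a=\sum_i a_i(\hat w_i-w_i),\qquad a\in[-1,1]^n.$$

This covers the total and every subset sum. By (3), $ED_a^2\le V$.

## 3 The comparison with threshold sampling

Threshold sampling with expected size $s$ keeps the items independently with probabilities $p_i(\tau_s)$, and estimates a kept weight by $w_i/p_i(\tau_s)$. Its variance is $T(s)$. No unbiased scheme of expected size $s$ has a smaller sum of variances [DLT]. The main theorem of Szegedy [Sz] is $V\le T(k-1)$. Thus $T(k)\le V\le T(k-1)$; see also [ST]. We first find the exact constants.

**Theorem 1.** *For independent $\alpha_i$,*

$$\frac{k}{k-1}\,T(k)\ \le\ V\ \le\ \frac{n-k}{n-k+1}\,T(k-1).$$

*Equal weights give equality on both sides.*

The gain over $T(k-1)$ allows us to drop full independence while keeping Szegedy's inequality with no error term.

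**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) If $t\ge C(k+\log n)$, then $E_tD_a^2\le T(k-1)$ for all weights, all $a\in[-1,1]^n$ and every $t$-wise independent law.*

*(b) If $n\ge4k$ and $2\le t\le c(k+\log n)$, then for unit weights some $t$-wise independent law has $\operatorname{Var}_t(\sum\hat w_i)>T(k-1)$.*

With less independence, the procedure still matches the optimum on every input at the cost of a vanishing fraction of its samples.

**Theorem 3.** *There are absolute constants $C,c,c_0>0$ such that the following holds for $4\le t\le c_0k$.*

*(a) For all weights, all $a\in[-1,1]^n$ and every $t$-wise independent law,*

$$E_tD_a^2\le T(k-\Delta),\qquad\text{where }\ \Delta=Ck^{3/4}\min\{1,\ t^{-1/4}\log k\}<k.$$

*(b) If $n\ge4k$, then for unit weights some $t$-wise independent law has*

$$\operatorname{Var}_t\Big(\sum\hat w_i\Big)>T\big(k-ck^{3/4}t^{-1/4}\big).$$

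The two parts match up to a constant factor for fixed $t$. For growing $t$ a factor of at most $O(\log k)$ remains between them.

M. Daliri et al. [DFMSZ] gave a short proof of the weaker bound $V\le W^2/(k-1)$ and of a refinement, but their method does not recover $V\le T(k-1)$. The VarOpt scheme [CDKLT] attains the variance sum $T(k)$. It is a different procedure, and its estimates are correlated.

For limited independence the closest work is that of Thorup [T]. He transfers error probability bounds from threshold sampling to priority sampling, even under pairwise independence, with a loss of constant factors. X. Chen, S. Huang, X. Li and H. Wang [CHLW] prove that $O(k+\log(1/\delta))$-wise independence gives $k$-min-wise hashing with error $\delta$; see also [W], and [PT] for the lower bound when $k=1$. Our Lemma 4 is an analogue of their upper bound for weighted second moments.

Several tools below are borrowed. The leave-one-out thresholds come from [DLT], and Szegedy's proof also combines a recursion along the weights with a monotonicity lemma. Truncated inclusion–exclusion was used for min-wise hashing by P. Indyk [I]. Smoothing followed by Taylor expansion is the method of [KNW]. The $k^{1/4}$ remainder in Section 8 is the phenomenon behind Bahadur's representation of quantiles [B]. The coefficients in Section 10 are in the style of the dual polynomial of [Sp].

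## 4 The monotonicity of $\rho$

In this section and the next the $\alpha_i$ are independent. We hold fixed the number $r=n-k\ge1$ of discarded items and let the list of weights vary. For the induction we also allow $k=1$.

Let $\theta_i$ be the $r$th smallest priority among the items other than $i$. It is independent of $q_i$. Item $i$ is sampled exactly when $q_i>\theta_i$, and then $q=\theta_i$. For $u>\max_i w_i$ define

$$\rho(u)=\frac{E\sum_{i\in S}(u-\hat w_i)_+^2}{\sum_{i=1}^n(u-w_i)^2}.$$

**Lemma 1.** *The function $\rho$ is nondecreasing.*

**Proof:** Conditioning on $\theta_i$ shows that $\rho(u)$ is the average, with masses proportional to $(u-w_i)^2$, of the numbers

$$g_i(u)=E\left[\min\Big\{1,\frac{w_i}{\theta_i}\Big\}\,\min\Big\{1,\frac{(u-\theta_i)_+}{u-w_i}\Big\}^2\right].$$

The expression in brackets is nondecreasing in $u$ and in $w_i$, and nonincreasing in $\theta_i$. If $w_i\ge w_j$, then $\theta_i$ is stochastically at most $\theta_j$, because its defining list has $q_j$ in place of $q_i$. Hence $g_i(u)\ge g_j(u)$.

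Now pass from $u$ to $u'>u$. The masses are multiplied by $\big((u'-w_i)/(u-w_i)\big)^2$, which increases with $w_i$. By Chebyshev's sum inequality this does not decrease the average of the $g_i(u)$. Replacing $g_i(u)$ by $g_i(u')$ does not decrease it either. ∎

## 5 Proof of Theorem 1

**Lemma 2.** *Suppose that $u>\max_i w_i$ and $\sum_i(1-w_i/u)\le r+1$. Then $\rho(u)\le1/(r+1)$. If the sum equals $r+1$, then also*

$$V\le\frac r{r+1}(uW-Q).$$

**Proof:** We use induction on $n$. If $n=r+1$, the second claim is vacuous. The numerator of $\rho(u)$ is then at most $u^2$, so the first claim follows from Lemma 1 by letting $u\to\infty$.

Let $k=n-r\ge2$. The hypothesis says that $u\le W/(k-1)$, and by Lemma 1 we may assume equality. Put

$$R=E\sum_{\{i,j\}\subseteq S}(\hat w_i-\hat w_j)^2 .$$

The sum equals $(k-1)\sum\hat w_i^2-\sum_{i\ne j}\hat w_i\hat w_j$. So (3) gives

$$R=(k-1)V+kQ-W^2. \tag{4}$$

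If $i,j\in S$ and $\hat w_i>\hat w_j$, then $\hat w_i=w_i$. Therefore

$$R\le\sum_iE\sum_{j\in S}(w_i-\hat w_j)_+^2.$$

Fix $i$ and let $A_i=\{j:w_j<w_i\}$. Only items of $A_i$ contribute to the inner sum. If that sum is nonzero, then $q<w_i$, so all discarded items lie in $A_i$ and $|A_i|>r$. In that event, the procedure run on $A_i$ alone with $r$ discards gives the same estimates on $A_i$.

We have $\sum_{j\in A_i}(1-w_j/w_i)\le r+1$. When $|A_i|>r$, the induction hypothesis therefore applies to $A_i$ with $w_i$ in place of $u$. Summing over $i$ gives

$$R\le\frac1{r+1}\sum_i\sum_{j\in A_i}(w_i-w_j)^2=\frac{nQ-W^2}{r+1}.$$

Since $k(r+1)-n=(k-1)r$, comparison with (4) yields the second claim.

For the first claim write $T=uW-Q$. Using $W=(k-1)u$, we get

$$E\sum_{i\in S}(u-\hat w_i)^2=ku^2-2uW+Q+V=u^2-T+V\le u^2-\frac T{r+1}.$$

On the other hand $\sum_i(u-w_i)^2=(r+1)u^2-T$. This closes the induction. ∎

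**The upper bound.** The priority $q_i$ has density $w_i/x^2$ on $[w_i,\infty)$. Hence

$$\operatorname{Var}\hat w_i=w_iE(\theta_i-w_i)_+=E[q_i^2;\ q_i<\theta_i].$$

So $V$ is the expected sum of the squares of the $r$ smallest priorities. With $r$ fixed, deleting items can only increase it.

Take $u=\tau_{k-1}$ and delete all items with $w_i\ge u$. The remaining items satisfy $\sum(1-w_i/u)=r+1$, so there are more than $r+1$ of them. For these items $uW-Q$ equals the original $T(k-1)$. Lemma 2 gives the bound.

**The lower bound.** We prove it for any uncorrelated variables $X_i$ with means $w_i$ and finite variances $v_i$, of which at most $k$ are nonzero in each outcome. By Cauchy–Schwarz, $(\sum d_iX_i)^2\le k\sum d_i^2X_i^2$ for all real $d_i$. Taking expectations,

$$\Big(\sum d_iw_i\Big)^2\le\sum d_i^2\big(kw_i^2+(k-1)v_i\big).$$

Choose $d_i=w_i/(kw_i^2+(k-1)v_i)$. Then $\sum d_iw_i\le1$, so the numbers $\pi_i=kd_iw_i\in(0,1]$ have sum at most $k$. The minimum of $w_i^2/\pi+\tau_k^2\pi$ over $\pi\in(0,1]$ is attained at $p_i(\tau_k)$. Consequently

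$$\frac{k-1}k\sum v_i=\sum w_i^2\Big(\frac1{\pi_i}-1\Big)\ge T(k).$$

For unit weights $T(s)=n(n-s)/s$, and both bounds equal $n(n-k)/(k-1)$. ∎

## 6 Truncating inclusion–exclusion

Every discarded weight is at most $q$, so $|D_a|\le kq+q\mu(q)$. The function $\mu(x)$ is nonincreasing and $x\mu(x)$ is nondecreasing. Hence

$$|D_a|\le2k\max\{q,\tau_k\}. \tag{5}$$

Let $\Pi_x=\{(i,q_i):q_i>x\}$. Let $e_t(x)$ be the $t$th elementary symmetric polynomial in $p_1(x),\dots,p_n(x)$.

**Lemma 3.** *If $|f|\le1$, then $|E_tf(\Pi_x)-Ef(\Pi_x)|\le2\cdot3^te_t(x)$.*

**Proof:** By Möbius inversion, $f(\Pi)=\sum_{A\subseteq\Pi}\tilde f(A)$ with $|\tilde f(A)|\le2^{|A|}$. Let $f_0$ be the part of this sum with $|A|<t$. Then $f_0(\Pi_x)$ is a sum of functions of fewer than $t$ coordinates, so its mean is the same under both laws.

Put $N=|\Pi_x|$. If $N<t$, then $f=f_0$. Otherwise $\binom Nj\le\binom Nt\binom tj$ for $j\le t$, and

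$$|f-f_0|\le1+\sum_{j<t}2^j\binom Nj\le3^t\binom Nt.$$

Under both laws $\binom Nt$ has mean $e_t(x)$. ∎

**Lemma 4.** *If $t\ge Ck$, then $|E_tD_a^2-ED_a^2|\le e^{-t/50}\,T(k-1)$.*

**Proof:** Put $m=t/20\ge k$. For $x\ge\tau_m$ we have $3^te_t(x)\le(3m)^t/t!\le2^{-t}$. At most $k$ weights are at least $\tau_k$, so

$$e_t(2^j\tau_k)\le2^{-j(t-k)}e_t(\tau_k)\qquad(j\ge0).$$

The set $\Pi_x$ determines whether $q>x$, and in that event it determines $q$ and $D_a$. Split the range $q>\tau_m$ into $(\tau_m,\tau_k]$ and the intervals $(2^j\tau_k,2^{j+1}\tau_k]$. By Lemma 3 and (5), these pieces contribute to the difference at most

$$8k^2\tau_k^2\,2^{-t}\Big(1+\sum_{j\ge0}4^{j+1}2^{-j(t-k)}\Big)\le Ck^2\,2^{-t}\tau_k^2.$$

The event $q\le\tau_m$ is null if $m\ge n$. Otherwise, with $N=|\Pi_{\tau_m}|$,

$$P(q\le\tau_m)=P(N\le k)\le2^kE2^{-N}\le2^ke^{-m/2}.$$

By Lemma 3 its $P_t$-probability is larger by at most $2^{1-t}$. Using (5) again, the whole difference is at most $Ck^22^ke^{-t/40}\tau_k^2$. Finally $\tau_k^2\le T(k-1)$ by (1). ∎

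## 7 The error at a random threshold

In Sections 7–9 we assume $4\le t\le c_0k$. Taking $c_0$ small makes $k$ as large as we need. Define

$$N_u=|\Pi_{\tau_u}|,\qquad Z_a(u)=\sum_ia_i\big(\mathbf 1[q_i>\tau_u]-p_i(\tau_u)\big),\qquad M(u)=\tau_uZ_a(u),$$

with $Z_a(0)=0$. We write $Z$ for $Z_{(1,\dots,1)}$, so that $Z(u)=N_u-u$ for $u\le n$. The variable $M(u)$ is the error of threshold sampling run on the same $\alpha_i$. In particular,

$$E_tM(k)^2\le T(k)\le k\tau_k^2. \tag{6}$$

Put $U=\mu(q)$. Almost surely

$$q=\tau_U,\qquad D_a=M(U),\qquad Z(U)=k-U.$$

Let $\sigma_u^2=\sum p_i(\tau_u)(1-p_i(\tau_u))\le u$. The variance of $Z_a(u)$ is at most $\sigma_u^2$, and that of $Z_a(u)-Z_a(v)$ is at most $|u-v|$.

If $a\ge0$, then $Z_a$ is a nondecreasing function minus a nondecreasing 1-Lipschitz function. Thus

$$Z_a(j)-1\le Z_a(u)\le Z_a(j+1)+1\qquad(j\le u\le j+1). \tag{7}$$

For general $a$ we apply (7) to its positive and negative parts.

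**Lemma 5.** *For $u,v>0$ let $\bar\tau=\max\{\tau_u,\tau_v\}$ and $\eta=|\tau_u-\tau_v|/\bar\tau\le1$. Then $\eta\sigma_v^2\le|u-v|$ and*

$$|M(u)-M(v)|\le\bar\tau\big(|Z_a(u)-Z_a(v)|+\eta|Z_a(v)|\big).$$

**Proof:** The displayed bound is the triangle inequality. Let $x\le y$ be the two thresholds. The difference $p_i(x)-p_i(y)$ equals $\eta p_i(x)$ if $p_i(x)<1$, and $1-p_i(y)$ otherwise. In both cases it is at least $\eta p(1-p)$, both for $p=p_i(x)$ and for $p=p_i(y)$. Sum over $i$. ∎

**Lemma 6.** *Let $4\le h<k$, $x\ge2\tau_{k-h}$ and $2\le\gamma\le4$. Then*

$$P_t(q>x)\le Ch^{\gamma-4}(\tau_{k-h}/x)^\gamma.$$

**Proof:** Put $\Lambda=k-|\{i:w_i\ge\tau_{k-h}\}|$, so that $\Lambda\ge h$. Let $L$ count the items with $w_i<\tau_{k-h}$ and $q_i>x$. Its mean is $\lambda=(\Lambda-h)\tau_{k-h}/x\le\Lambda/2$.

The event $q>x$ forces $L>\Lambda$. If $\lambda\ge1$, then (2) bounds the probability of this by $C\lambda^2/\Lambda^4$. If $\lambda<1$, then $E_t\binom L4\le\lambda^4/24$ bounds it by $C\lambda^4/\Lambda^4$. In both cases it is at most $C\lambda^\gamma/\Lambda^4$, and the lemma follows. ∎

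## 8 Four-wise independence

**Lemma 7.** *$E_tD_a^2\le T(k-Ck^{3/4})$.*

**Proof:** Put $h=k^{3/4}$, $\tau_*=\tau_{k-h}$ and $\mathcal G=\{q\le2\tau_*,\ U\le2k\}$. For $1\le y\le k$ we claim that

$$P_t(|U-k|>y)\le\frac{Ck^2}{y^4},\qquad E_t\sup_{|u-k|\le y}|Z_a(u)-Z_a(k)|^4\le Cy^2. \tag{8}$$

The event $U>k+y$ implies $Z(k+y)\le-y$, and $U<k-y$ implies $Z(k-y)>y$. So the first bound follows from (2).

For the second, (7) reduces the supremum to integer $u$. Among the $O(y/2^j)$ dyadic intervals of length $2^j$ in this range, the largest increment has $L^4$ norm at most $C(y2^j)^{1/4}$, by (2). Summing over $2^j\le2y$ gives $C\sqrt y$, as claimed.

On $\mathcal G$ we have $|U-k|\le k$. Split this range at the points $2^j\sqrt k$ and use Cauchy–Schwarz on each piece. From (8),

$$E_t\big[(Z_a(U)-Z_a(k))^2;\mathcal G\big]\le C\sum_{j\ge0}2^j\sqrt k\cdot2^{-2j}\le C\sqrt k.$$

Also $E_t[(U-k)^2;\mathcal G]\le Ck$ by (8). Apply Lemma 5 with $u=U$ and $v=k$. Since $E_tZ_a(k)^4\le4\sigma_k^4+1$,

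$$\big(E_t[\eta^2Z_a(k)^2;\mathcal G]\big)^2\le E_t[\eta^4;\mathcal G]\,(4\sigma_k^4+1)\le4E_t[(U-k)^2;\mathcal G]+1\le Ck.$$

Together these bounds give $\|(D_a-M(k))\mathbf 1_{\mathcal G}\|_2\le Ck^{1/4}\tau_*$.

Outside $\mathcal G$ we use (5). By (8), the event $U>2k$ contributes at most $C\tau_*^2$ to $E_tD_a^2$. By Lemma 6 with $\gamma=9/4$, the event $q>2\tau_*$ contributes at most $Ck^2h^{-7/4}\tau_*^2=Ck^{11/16}\tau_*^2$. Now (6) and (1) give

$$E_tD_a^2\le T(k)+Ck^{3/4}\tau_*^2\le T(k-h-Ck^{3/4}).\qquad∎$$

## 9 Smoothing the sample size

**Lemma 8.** *If $t\ge\log^4k$, then $E_tD_a^2\le T(k-Ck^{3/4}t^{-1/4}\log k)$.*

**Proof:** We perturb the sample size by about $\sqrt{k/t}$. This changes the mean squared error only slightly, and afterwards the two laws are nearly indistinguishable. Put

$$\ell=\log k,\quad h=\lceil\ell\sqrt k\rceil,\quad \tau_*=\tau_{k-h},\quad j_0=k-h,\quad j_1=\min\{k+h,n\}.$$

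Let $b=C_0\sqrt{k/t}$, with $C_0$ a large constant.

Let $Y$ be independent of the $\alpha_i$, with density proportional to $(\sin y/y)^4$ and distribution function $H$. Then $E|Y|\le C$. The Fourier transform of the density is supported in $[-4,4]$, so $|H^{(s)}|\le C4^s$ for all $s$. Let $J$ be the least integer $j\in[j_0,j_1)$ with $N_j-k\ge bY$. If there is none, let $J=j_1$.

*Comparing $D_a$ with $M(J)$.* Write $\omega(y)=\sqrt{y\ell}+\ell$. Use (2) with $s=2\lceil\ell\rceil$, a union bound over pairs of integers, and (7). We obtain an event $\mathcal G$ of probability at least $1-k^{-6}$ on which

$$|Z_a(j)|\le C(\sigma_j\sqrt\ell+\ell),\qquad|Z_a(u)-Z_a(j)|\le C\omega(|u-j|)$$

for all integers $j$ and reals $u$ in $[j_0,j_1]$. We require the same bounds for $Z$.

On $\mathcal G$ we have $N_{j_0}<k<N_{j_1}$, so $j_0\le U<j_1$. Moreover

$$N_j-k=(j-U)+Z(j)-Z(U),$$

and $|Z(j)-Z(U)|\le|j-U|/2+C\ell$. It follows that $|J-U|\le C(b|Y|+\ell)$. By Lemma 5, on $\mathcal G$ we also have

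$$|M(u)-M(j)|\le C\tau_*\omega(|u-j|),\qquad|M(u)|\le|M(k)|+C\tau_*\sqrt k.$$

Using (6) and the independence of $Y$, we conclude that

$$E_t\big[|D_a^2-M(J)^2|;\mathcal G\big]\le C\tau_*^2\sqrt k\,(\sqrt{b\ell}+\ell).$$

Both $D_a$ and $M(J)$ have $L^3$ norm at most $Ck\tau_*$. For $D_a$ this follows from (5) and Lemma 6 with $\gamma=4$. For $M(J)$ it follows from $|M(J)|\le\tau_*(N_{j_1}+2k)$. By Hölder's inequality the complement of $\mathcal G$ contributes at most $C\tau_*^2$. Therefore

$$E_t|D_a^2-M(J)^2|\le C\tau_*^2\ell\sqrt{kb}. \tag{9}$$

The independent law is $t$-wise independent, so (9) holds for it too.

*Comparing the two laws.* The average of $M(J)^2$ over $Y$ is

$$M(j_1)^2+\sum_{j_0\le j<j_1}\big(M(j)^2-M(j+1)^2\big)\,H\Big(\frac{j-k}b+\frac{Z(j)}b\Big).$$

Let $s=\lfloor t/2\rfloor$. In the $j$th term replace $H$ by its Taylor polynomial of degree $s-1$ at $(j-k)/b$. The result is a polynomial of degree at most $s+1\le t$ in the indicators $\mathbf 1[q_i>\tau_j]$. Its mean is thus the same under both laws.

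Each Taylor remainder is at most $C(4|Z(j)|/b)^s/s!$. By (2), under either law its $L^2$ norm is at most

$$C\big(C\sqrt{k/s}/b\big)^s\le C2^{-s},$$

provided that $C_0$ is large. Also $\|M(j)^2\|_2\le Ck\tau_*^2$. Hence

$$|E_tM(J)^2-EM(J)^2|\le Ck^22^{-s}\tau_*^2\le C\tau_*^2.$$

With (9), Theorem 1 and (1), this gives

$$E_tD_a^2\le T(k-1)+C\tau_*^2\ell\sqrt{kb}\le T\big(k-h-C\ell\sqrt{kb}\big).$$

Both $h$ and $\ell\sqrt{kb}$ are $O(k^{3/4}t^{-1/4}\ell)$. ∎

## 10 Two perturbations of the independent law

In this section all weights are $1$ and $n\ge4k$. Let $\beta_1<\dots<\beta_n$ be the sorted $\alpha_i$ and let $\beta=\beta_{k+1}$. Then $\sum\hat w_i=k/\beta$. Put $f(x)=(k/x-n)^2$, so that $Ef(\beta)=V=n(n-k)/(k-1)$.

Call a function $g$ of the $\alpha_i$ *admissible* if $|g|\le1$ and $E[g\varphi]=0$ for every bounded function $\varphi$ of at most $t$ coordinates. Then $1+g$ is the density of a $t$-wise independent law. Under this law,

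$$\operatorname{Var}_t(k/\beta)=V+E[gf(\beta)]-\big(E[g\,k/\beta]\big)^2. \tag{10}$$

**Lemma 9.** *If $2\le t\le c_0k$, then some $t$-wise independent law satisfies $\operatorname{Var}_t(k/\beta)>T(k-\Delta)$, where $\Delta=ck^{3/4}t^{-1/4}\ge1$.*

**Proof:** Let $b=\lfloor c_1\sqrt{k/t}\rfloor$, where $c_1$ is a small constant. We choose $c_0\le c_1^2$ last. Thus $b\ge1$, and $k$ is as large as we need.

*Coefficients.* Take the nodes $\mathcal Z=\{0,\pm1\}\cup\{\pm2,\pm4,\dots,\pm2t\}$. Let $\nu_z$ be proportional to $\prod_{y\in\mathcal Z\setminus\{z\}}(z-y)^{-1}$, with $\nu_0=1$. These are the coefficients of a divided difference, so

$$\sum_z\nu_zF(z)=0\quad\text{for every polynomial $F$ of degree at most }t. \tag{11}$$

Direct calculation gives

$$|\nu_{\pm1}|=\frac12\prod_{l=1}^t\frac{4l^2}{4l^2-1}\le1,\qquad|\nu_{2l}|=\frac{(t!)^2}{(t+l)!\,(t-l)!\,|4l^2-1|}.$$

The ratio of factorials is at most $e^{-l^2/(2t)}$. Hence $|\nu_z|\le Ce^{-z^2/(8t)}/(1+z^2)$.

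*The function $g$.* Let $I=[(k+\sqrt k)/n,\ (k+4\sqrt k)/n]$. Let $B=\{i:\alpha_i\in I\}$, and let $L$ count the $\alpha_i$ to the left of $I$. Given $B$ with $|B|\le10\sqrt k$, the variable $L$ is binomial, with mean $k+O(\sqrt k)$ and success probability at most $1/3$. By Stirling's formula its probability function $\pi_B$ satisfies

$$c\,e^{-C(j-k)^2/k}\le\sqrt k\,\pi_B(j)\le C\qquad(|j-k|\le k/2). \tag{12}$$

Let $\mathcal E_j$ be the event that $|B|\le10\sqrt k$ and $\beta_{j-b},\beta_{j+b}\in I$. Define

$$\chi_j=\mathbf 1_{\mathcal E_j}\operatorname{sign}(2\beta_j-\beta_{j-b}-\beta_{j+b}),\qquad g=\varepsilon\sum_{z\in\mathcal Z}\frac{\nu_z\,\chi_{k+1+zb}}{\sqrt k\,\pi_B(L)}.$$

We have $|z|b\le2c_1^2k$. On $\mathcal E_{k+1+zb}$ it follows that $|L-k|\le|z|b+11\sqrt k\le k/2$. If $c_1$ is small, (12) then gives $1/(\sqrt k\,\pi_B(L))\le Ce^{z^2/(8t)}$. So $|g|\le1$ for a small absolute constant $\varepsilon$.

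Now let $\varphi$ depend on at most $t$ coordinates. Condition on $B$, with $|B|\le10\sqrt k$, and on the values $\alpha_i$ for $i\in B$. Then $\chi_j=\xi(j-L)$ for a fixed function $\xi$ supported on $\{1,\dots,|B|\}$.

Given $L$ as well, the items to the left of $I$ form a uniform $L$-subset of the complement of $B$. Any prescribed pattern of sides for at most $t$ items has a probability that is a polynomial in $L$ of degree at most $t$. Given the sides, the values are independent and uniform there. So the conditional mean of $\varphi$ is such a polynomial $F(L)$. By (11), the conditional mean of $g\varphi$, averaged over $L$, is

$$\frac\varepsilon{\sqrt k}\sum_s\xi(s)\sum_z\nu_zF(k+1+zb-s)=0.$$

Thus $g$ is admissible.

*The effect on the variance.* On $\mathcal E_j$, reflect the $2b-1$ points between $\beta_{j-b}$ and $\beta_{j+b}$ about the midpoint of that interval. This preserves the independent law, $B$ and $L$, and it changes the sign of $\chi_j$. If $j=k+1+zb$ with $z\ne0$, it does not move $\beta$. So only the term $z=0$ correlates with functions $\psi$ of $\beta$. Writing $\beta^*=\beta_{k+1-b}+\beta_{k+1+b}-\beta$, we obtain

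$$E[g\psi(\beta)]=\frac\varepsilon2E\left[\frac{\operatorname{sign}(\beta-\beta^*)\,(\psi(\beta)-\psi(\beta^*))}{\sqrt k\,\pi_B(L)};\ \mathcal E_{k+1}\right]. \tag{13}$$

On $\mathcal E_{k+1}$ the denominator is $\asymp1$. We claim that

$$E[|\beta-\beta^*|;\mathcal E_{k+1}]\asymp\sqrt b/n. \tag{14}$$

Let $G=\beta_{k+1+b}-\beta_{k+1-b}$. Condition on all points except those strictly inside this gap, which determines $\mathcal E_{k+1}$. The relative position of $\beta$ in the gap then has the law $\mathrm{Beta}(b,b)$. So the conditional mean of $|\beta-\beta^*|$ is $\asymp G/\sqrt b$. Since $EG=2b/(n+1)$, the upper bound in (14) follows.

For the lower bound, note that $b\le\sqrt k$. By Stirling's formula, $n\beta_{k+1-b}$ lies in $[k+2\sqrt k,k+3\sqrt k]$ with probability at least $c$. Given such a value, $G$ is a multiple of a $\mathrm{Beta}(2b,n-k-b)$ variable. Its mean is $\asymp b/n$, and its variance is at most half its squared mean. By Chebyshev's inequality, with conditional probability at least $1/3$ we have $cb/n\le G\le Cb/n\le\sqrt k/n$. Finally $P(|B|>10\sqrt k)=O(k^{-1/2})$. This proves (14).

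On $I$ we have $f'\asymp n^3k^{-3/2}$ and $|(k/x)'|\asymp n^2/k$. By (13) and (14),

$$E[gf(\beta)]\ge cn^2\sqrt b\,k^{-3/2},\qquad\big(E[g\,k/\beta]\big)^2\le Cn^2b\,k^{-2}.$$

The second bound is smaller than the first by a factor $O(k^{-1/4})$. So (10) gives

$$\operatorname{Var}_t(k/\beta)\ge T(k)+c\sqrt{kb}\,n^2/k^2.$$

For $\Delta\le k/2$ we have $T(k-\Delta)-T(k)\le2\Delta n^2/k^2$. The claim follows with $\Delta=ck^{3/4}t^{-1/4}$. This is at least $c\sqrt k$, hence at least $1$ when $c_0$ is small. ∎

**Lemma 10.** *Let $m=t+k$ and $n\ge20m$. Then some $t$-wise independent law satisfies $\operatorname{Var}_t(k/\beta)\ge(1+e^{-Cm})V$.*

**Proof:** Put $\delta=2m/n\le1/10$. Form $m$ disjoint groups of $\lfloor1/\delta\rfloor$ items each, and let $y_j$ be the least $\alpha_i$ in group $j$. There remain $n_0\ge n/2$ items. Let $y_0$ be the $(k+1)$st smallest of their values. Let $\mathcal E$ be the event that exactly $k$ of their values lie in $(0,\delta]$ and none in $(\delta,3\delta]$. Since $n_0\delta\ge k$,

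$$P(\mathcal E)=\binom{n_0}k\delta^k(1-3\delta)^{n_0-k}\ge e^{-12m}.$$

The numbers $A=P(\delta<y_1\le2\delta)$ and $A'=P(y_1>3\delta)$ are at least $c$. Define

$$\phi(y)=A\,\mathbf 1[y>3\delta]-A'\,\mathbf 1[\delta<y\le2\delta],\qquad g=\mathbf 1_{\mathcal E}\prod_{j=1}^m\phi(y_j).$$

Each $\phi(y_j)$ has mean zero, and any $t$ coordinates miss some group. Hence $g$ is admissible.

The function $\Phi(x)=E[\phi(y_1);y_1>x]$ is nonnegative, and it equals $AA'$ on $[2\delta,3\delta]$. Where $g\ne0$ we have $\beta=\min\{y_0,\dots,y_m\}>\delta$. Since $f$ increases on $[\delta,1]$,

$$E[gf(\beta)]=\int_\delta^1f'(x)\,P(\mathcal E,\,y_0>x)\,\Phi(x)^m\,dx\ge P(\mathcal E)(AA')^m\big(f(3\delta)-f(2\delta)\big).$$

Here $f(3\delta)-f(2\delta)\ge n^2k/(12m)$, while $V\le n^2$. So $\kappa=E[gf(\beta)]/V$ lies in $[e^{-Cm},1]$.

By Cauchy–Schwarz, $(E[g\,k/\beta])^2=(E[g(k/\beta-n)])^2\le V$. Applying (10) to the admissible function $\kappa g/2$ gives variance at least $(1+\kappa^2/4)V$. ∎

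## 11 Proof of Theorems 2 and 3

Theorem 3(a) is Lemma 7 when $t<\log^4k$ and Lemma 8 otherwise. A small $c_0$ ensures that $\Delta<k$. Theorem 3(b) is contained in Lemma 9.

For Theorem 2(a), combine Theorem 1 with Lemma 4:

$$E_tD_a^2\le\Big(1-\frac1{n-k+1}+e^{-t/50}\Big)T(k-1).$$

The factor is at most $1$ once $t\ge50\log n$.

For Theorem 2(b), Lemma 9 settles the case $t\le c_0k$. Suppose that $c_0k<t\le c(k+\log n)$, with $c\le c_0/2$. Then $t\le2c\log n$, and so

$$m=t+k\le2c(1+1/c_0)\log n.$$

If $c$ is small, then $n\ge20m$, and the gain in Lemma 10 satisfies $e^{-Cm}\ge n^{-1/2}>1/(n-k)$. For unit weights $T(k-1)=\big(1+\frac1{n-k}\big)V$. Hence the law of Lemma 10 has variance greater than $T(k-1)$. ∎
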